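\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Note on Oversampling and Optimal Error Bounds\\ for Pseudo Skeleton Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Hoog and Hegland bounded the Chebyshev error of the maximal volume pseudo skeleton approximation from $r$ rows and $q\ge r$ columns by $h/\sqrt{1-r/(q+1)}$, where $h^2$ is the harmonic mean of the squared singular values $\sigma_1^2,\dots,\sigma_{r+1}^2$. We keep the approximation formula and the numbers of rows and columns, and change the way they are selected. The resulting bound is never larger, and it equals $h$ once $q$ passes an explicit threshold, provided $\sigma_1>\sigma_{r+1}$. For every matrix, $O(\sqrt r\ln r)$ additional columns give the error bound $\sqrt{r+1}\,\sigma_{r+1}$. This improves the earlier bounds by a factor of order $r^{1/4}/\sqrt{\ln r}$.

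The constant $\sqrt{r+1}$ is best possible for any number of columns, and at least of order $\sqrt r$ additional columns are needed to reach it. The maximal volume submatrix can miss it by the full factor $1/\sqrt{1-r/(q+1)}$. More generally, for all $r\le q$ and every prescribed decay of the singular values, the worst case error of the best pseudo skeleton approximation is determined up to a factor $O(1+\ln(q+1-r))$.
\end{abstract}

\section{Introduction}

Let $M\in\R^{m,n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Its truncated singular value decomposition $M_r$ is a best approximation of rank $r$ in the spectral norm, with error $\sigma_{r+1}$. In the Chebyshev norm
\[\|M\|_C=\max_{i,j}|M_{ij}|\]
it therefore has error at most $\sigma_{r+1}$. The factors of $M_r$ mix all the rows and columns of $M$. This note asks how much entrywise accuracy must be given up if the approximation is instead computed from a few actual rows and columns, in the following way, which goes back to~\cite{GTZ97}.

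\begin{definition}[Pseudo skeleton approximation]\label{def}
For a set $\cI$ of row indices and a set $\cJ$ of column indices put $A=M_{\cI,\cJ}$. The associated \emph{pseudo skeleton approximation} is
\[\widehat M=M_{:,\cJ}\,A^+\,M_{\cI,:},\]
where $A^+$ is the Moore--Penrose inverse, and $\widehat M=0$ if $\cI$ or $\cJ$ is empty. A matrix $A$ with no more rows than columns has \emph{volume} $\vol(A)=\sqrt{\det(AA^T)}$. We call $\widehat M$ a \emph{maximal volume approximation} if no submatrix of the same size as $A$ has larger volume.
\end{definition}

Goreinov and Tyrtyshnikov~\cite{GorT01} proved that a maximal volume approximation of size $r\times r$ has Chebyshev error at most $(r+1)\sigma_{r+1}$. The factor can be reduced by oversampling, that is, by taking more rows or columns than the rank.

\begin{theorem}[Osinsky--Zamarashkin~\cite{OsiZ18}]\label{thmOZ}
Let $p,q\ge r$, and let $A=M_{\cI,\cJ}$ maximise the product of the $r$ largest singular values among the $p\times q$ submatrices of a matrix $M$ of rank at least $r$. Then
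\[\|M-M_{:,\cJ}(A_r)^+M_{\cI,:}\|_C\le\sqrt{\frac{p+1}{p+1-r}\cdot\frac{q+1}{q+1-r}}\;\sigma_{r+1}.\]
\end{theorem}

For $p=r$ this is a statement about the approximation of Definition~\ref{def}, and de Hoog and Hegland refined it by taking the decay of the singular values into account. Throughout, $1\le r\le q$ are integers, $H$ is the harmonic mean, and
\begin{equation}\label{par}
d=q+1-r,\qquad t=\frac{q+1}{d}=1+\frac rd,\qquad
\zeta=\frac{H(\sigma_1^2,\dots,\sigma_{r+1}^2)}{\sigma_{r+1}^2}.
\end{equation}
Both $t$ and $\zeta$ lie in $[1,r+1]$. The first is large when there is little oversampling. The second, written $\zeta_r(M^TM)$ in~\cite{dHH23}, is large when the singular values decay quickly.

\begin{theorem}[de Hoog--Hegland~\cite{dHH23}]\label{thmHH}
If $\rank(M)\ge r+1$, then every maximal volume approximation of size $r\times q$ satisfies
\[\|M-\widehat M\|_C\le\sqrt{t\zeta}\;\sigma_{r+1}.\]
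\end{theorem}

To our knowledge this is still the best published bound in terms of singular values for an $r\times q$ submatrix. Allen, Lai and Shen~\cite{ALS24} gave another proof for $q=r$. De Hoog and Hegland~\cite{dHH25} relaxed maximal volume to average volume in the underlying local estimate and studied the Frobenius norm. Gilles~\cite{Gil26} showed that complete pivoting, stopped at the best of the steps $0,\dots,r$, has error at most the geometric mean of $\sigma_1,\dots,\sigma_{r+1}$. Ullrich~\cite{Ull26} obtained analogues of Theorem~\ref{thmOZ} and of the square case of Theorem~\ref{thmHH} for Hilbert numbers, and left open whether the factor in Theorem~\ref{thmOZ} is sharp under oversampling.

In Theorem~\ref{thmHH} the factor $\sqrt\zeta$ is the cost of selecting rows and $\sqrt t$ is the cost of selecting columns. Our main result, Theorem~\ref{thmMain}, shows that these costs need not multiply. It provides an $r\times q$ submatrix for which the bound of Theorem~\ref{thmHH} holds and, in addition,
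\begin{equation}\label{intro}
\|M-\widehat M\|_C\le\max\Bigl\{\sqrt\zeta,\ t\Bigl(1.7+\frac2\pi\ln^+\frac\zeta t\Bigr)\Bigr\}\,\sigma_{r+1},
\end{equation}
where $\ln^+x=\max\{\ln x,0\}$. With $q-r$ of order $\sqrt r\ln r$, the right-hand side is at most $\sqrt{r+1}\,\sigma_{r+1}$, and this constant is optimal. With the same $r$ rows and $q$ columns, the worst case factor in Theorems~\ref{thmOZ} and~\ref{thmHH} has order $r^{3/4}/\sqrt{\ln r}$. The columns are selected by maximising the squared volume multiplied by the exponential of a residual sum of squares. Some change of the selection rule is necessary, because Theorem~\ref{thmHH} is sharp for maximal volume submatrices whenever $t$ is an integer (Theorem~\ref{thmSharp}).

Section~\ref{secSquare} treats square submatrices, where a comparison of several sizes already improves Theorem~\ref{thmHH}. Section~\ref{secGeneral} contains the main result. Section~\ref{secWorst} gives lower bounds valid for every selection of rows and columns. They show that the two upper bounds together are optimal, up to at most a logarithmic factor, for every decay of the singular values.

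We write $E_k$ for the $k$-th elementary symmetric polynomial and use two standard facts freely. The $k$-th singular value of a submatrix of $M$ is at most $\sigma_k$ (interlacing). The sum of the squared $k\times k$ minors of a matrix $Z$, which is also the sum of the principal $k\times k$ minors of $ZZ^T$, equals $E_k$ of the squared singular values of $Z$ (Cauchy--Binet).

\section{The Square Case}\label{secSquare}

Let $\epsilon_p$ be the Chebyshev error of a maximal volume approximation of size $p\times p$, with $\epsilon_0=\|M\|_C$. For $q=r$, Theorem~\ref{thmHH} bounds the single number $\epsilon_r$. The same idea bounds products of consecutive errors.

\begin{theorem}\label{thmSquare}
Let $\rank(M)\ge r+1$, $0\le j\le r$ and $k=r+1-j$. Then
\begin{equation}\label{prod}
\epsilon_j\epsilon_{j+1}\cdots\epsilon_r\le\binom{r+1}{k}\,E_k(\sigma_1^{-2},\dots,\sigma_{r+1}^{-2})^{-1/2}.
\end{equation}
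In particular,
\begin{equation}\label{best}
\min_{j\le p\le r}\epsilon_p\le \eu\,\frac{r+1}{r+1-j}\,\sigma_{j+1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $V_p$ be the largest modulus of a $p\times p$ minor of $M$, with $V_0=1$. These numbers are positive for $p\le r+1$. By the Schur complement formula, each nonzero entry of the error at size $p$ is, up to sign, a minor of order $p+1$ divided by $V_p$. Hence $\epsilon_p\le V_{p+1}/V_p$, as in~\cite{GorT01}, and the product in~\eqref{prod} is at most $V_{r+1}/V_j$.

Take a submatrix $Z$ of order $r+1$ with $|\det Z|=V_{r+1}$ and singular values $z_1\ge\dots\ge z_{r+1}$. It has $\binom{r+1}{k}^2$ minors of order $j$, so
\[
\binom{r+1}{k}^2V_j^2\ \ge\ E_j(z_1^2,\dots,z_{r+1}^2)
=V_{r+1}^2\,E_k(z_1^{-2},\dots,z_{r+1}^{-2}).
\]
Interlacing now gives~\eqref{prod}. For~\eqref{best}, use $E_k(\sigma_1^{-2},\dots,\sigma_{r+1}^{-2})\ge\sigma_{j+1}^{-2k}$ and $\binom{r+1}{k}\le(\eu(r+1)/k)^k$, and take $k$-th roots.
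\end{proof}

The case $k=1$ of~\eqref{prod} is Theorem~\ref{thmHH} with $q=r$. The case $k=r+1$ gives the geometric mean bound which Gilles~\cite{Gil26} proved for complete pivoting, also by multiplying consecutive errors. In terms of $\sigma_{j+1}$ alone, Theorem~\ref{thmHH} with $q=r$ yields the factor $(r+1)/\sqrt{k}$, whereas~\eqref{best} has $\eu(r+1)/k$. The order of Theorem~\ref{thmOZ} is thus attained by a nonsingular square submatrix, without truncation.

\section{The General Case}\label{secGeneral}

We now allow any $q\ge r$, with $d$, $t$ and $\zeta$ as in~\eqref{par}. The rows are selected first, and the columns are then adapted to what the rows leave unexplained.

\begin{theorem}\label{thmMain}
Let $M\in\R^{m,n}$ have rank at least $r+1$, and let $r\le q\le n$. Let $M_{\cI,:}$ have maximal volume among the $r\times n$ submatrices of $M$. Then there is a set $\cJ$ of $q$ columns such that $A=M_{\cI,\cJ}$ has rank $r$ and
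\[\|M-\widehat M\|_C\le\max\{\sqrt\zeta,\kappa\}\,\sigma_{r+1},\]
where
\begin{equation}\label{kappa}
\kappa=\min\Bigl\{\sqrt{t\zeta},\ \ \sqrt t\,\bigl(1+\sqrt{(t-1)(\zeta-1)}\bigr),\ \ t\Bigl(1.7+\frac2\pi\ln^+\frac\zeta t\Bigr)\Bigr\}.
\end{equation}
\end{theorem}

Since $t>1$, this bound never exceeds that of Theorem~\ref{thmHH}. The proof needs a formula for the error and three lemmas. Until the end of the proof we scale $M$ so that $\sigma_{r+1}=1$, and we put
\[R=M_{\cI,:},\qquad F=M(I-R^+R).\]
The rows of $F$ are denoted by $f_1^T,\dots,f_m^T$.

Call a set $\cJ$ of columns \emph{admissible} if $R_\cJ=R_{:,\cJ}$ has rank $r$. For such a set let $P_\cJ\in\R^{n,n}$ be the orthogonal projector onto
\[\{x\in\R^n:\ Rx=0,\ x_k=0\text{ for }k\notin\cJ\}.\]
It has trace $|\cJ|-r$, and it consists of the block $I-R_\cJ^+R_\cJ$ padded with zeros. For $k\in\cJ$ the matrix determinant lemma gives
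\begin{equation}\label{delete}
\vol(R_{\cJ\setminus\{k\}})^2=(P_\cJ)_{kk}\,\vol(R_\cJ)^2 ,
\end{equation}
which we use only when $|\cJ|>r$.

For an admissible set $\cJ$ and $j=1,\dots,n$ define
\[y_j=e_j-I_{:,\cJ}\,R_\cJ^+Re_j,\]
where $e_j$ is the $j$-th unit vector. Then $Ry_j=0$, and so the $j$-th column of the error is
\begin{equation}\label{err}
(M-\widehat M)e_j=My_j=Fy_j .
\end{equation}
Moreover,
\begin{equation}\label{yj}
y_j=P_\cJ e_j\quad\text{if }j\in\cJ,\qquad\qquad
y_j=\frac{Pe_j}{P_{jj}}\ \text{ with }P=P_{\cJ\cup\{j\}}\quad\text{if }j\notin\cJ .
\end{equation}
The first formula is immediate. For the second, note that $y_j$ lies in the range of $P$ and has $j$-th entry $1$. It is orthogonal to the range of $P_\cJ$, because the range of $R_\cJ^+$ is orthogonal to the kernel of $R_\cJ$. The range of $P_\cJ$ is the orthogonal complement of $Pe_j$ in the range of $P$, so $y_j$ is a multiple of $Pe_j$.

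The first lemma confines all the vectors $y_j$, $j\notin\cJ$, to an ellipsoid which may be prescribed freely from the convex family
\[\cW=\Bigl\{aI+Q:\ a>0,\ Q\in\R^{n,n}\text{ symmetric positive semidefinite},\ a+\frac{\trace Q}{d}=1\Bigr\}.\]
For $Q=0$ it is the familiar estimate $\|y_j\|_2^2\le t$ for rectangular submatrices of maximal volume~\cite{MikO18,OsiZ18}, and the proof extends the exchange argument behind that estimate. The gain comes from the fact that $Q$ is charged only $1/d$ of its trace.

\begin{lemma}\label{lemCol}
Let $W=aI+Q\in\cW$, and let $\cJ$ maximise
\[\Phi(\cJ)=\vol(R_\cJ)^2\exp\bigl(\trace(QP_\cJ)\bigr)\]
among the admissible sets of $q$ columns. Then $y_j^TWy_j\le t$ for all $j\notin\cJ$.
\end{lemma}

\begin{proof}
Fix $j\notin\cJ$ and put $\cK=\cJ\cup\{j\}$ and $P=P_\cK$. All sums below run over those $k\in\cK$ with $P_{kk}>0$. For all other indices $Pe_k=0$. Define $c_k=e_k^TPQPe_k/P_{kk}$. Then
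\[\sum_kP_{kk}=d,\qquad \sum_kP_{kk}c_k=\trace(PQP)\le\trace Q=d(1-a).\]
If $P_{kk}>0$, the set $\cK\setminus\{k\}$ is admissible by~\eqref{delete}, and its projector is $P-Pe_ke_k^TP/P_{kk}$. Hence
\[\Phi(\cK\setminus\{k\})=\Phi(\cK)\,P_{kk}\eu^{-c_k}.\]
By the choice of $\cJ$, this is largest for $k=j$. There are at most $q+1$ such indices, so Jensen's inequality with the weights $P_{kk}/d$ gives
\[P_{jj}\eu^{-c_j}\ \ge\ \frac1{q+1}\sum_kP_{kk}\eu^{-c_k}\ \ge\ \frac d{q+1}\exp\Bigl(-\frac1d\sum_kP_{kk}c_k\Bigr)\ \ge\ \frac{\eu^{a-1}}t .\]
From~\eqref{yj} and the inequality $x\le\eu^{x-1}$ we conclude that
\[y_j^TWy_j=\frac{a+c_j}{P_{jj}}\le\frac{\eu^{a+c_j-1}}{P_{jj}}\le t.\qedhere\]
\end{proof}

The second lemma shows that the residual rows $f_i$ cannot be long in many independent directions. Part~(a) is essentially the bound of~\cite{dHH23} for positive definite matrices, applied to $MM^T$. The averaging over subsets in part~(c) is familiar from volume sampling~\cite{DRVW06}.

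\begin{lemma}\label{lemRow}
Let $\mu\in\R^m$ be a probability vector, and let $\tau_1^2\ge\dots\ge\tau_n^2$, with $\tau_l\ge0$, be the eigenvalues of $S=\sum_i\mu_if_if_i^T$. Then
\begin{itemize}
\item[(a)] $\|f_i\|_2^2\le\zeta$ for all $i$, and hence $\trace S\le\zeta$;
\item[(b)] $\sum_{l>r}\tau_l^2\le1$;
\item[(c)] $\ln\det(I+xS)\le x+2\sqrt{rx}$ for all $x\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For a set $\cK$ of $k$ row indices let $G_\cK$ be the Gram determinant of the vectors $f_i$, $i\in\cK$. Suppose $G_\cK>0$. Then $\cK$ is disjoint from $\cI$, and $Z=M_{\cI\cup\cK,:}$ satisfies $\det(ZZ^T)=G_\cK\vol(R)^2$. Let $z_1\ge\dots\ge z_{r+k}>0$ be its singular values. Every principal $r\times r$ minor of $ZZ^T$ is at most $\vol(R)^2$, so
\[\binom{r+k}k\vol(R)^2\ge E_r(z_1^2,\dots,z_{r+k}^2)=G_\cK\vol(R)^2\,E_k(z_1^{-2},\dots,z_{r+k}^{-2}).\]
For $k=1$, interlacing gives (a). For general $k$ we have $z_{r+1},\dots,z_{r+k}\le\sigma_{r+1}=1$, so the last factor is at least $1$. Thus $G_\cK\le\binom{r+k}k$, and this also holds if $G_\cK=0$.

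Let $D=\diag(\mu)$, so that $S=F^TDF$. Expand $\det(I+xS)=\det(I+xD^{1/2}FF^TD^{1/2})$ in principal minors and use $E_k(\mu)\le1/k!$. This gives
\[\det(I+xS)=\sum_\cK x^{|\cK|}G_\cK\prod_{i\in\cK}\mu_i\le\sum_{k\ge0}\binom{r+k}k\frac{x^k}{k!}.\]
By Vandermonde's identity $\binom{r+k}k=\sum_l\binom rl\binom kl$, the right-hand side equals
\[\eu^x\sum_{l=0}^r\binom rl\frac{x^l}{l!}\le\eu^x\sum_{l\ge0}\frac{(rx)^l}{(l!)^2}\le\eu^x\Bigl(\sum_{l\ge0}\frac{(rx)^{l/2}}{l!}\Bigr)^2=\eu^{x+2\sqrt{rx}},\]
which proves (c).

Finally, the $\tau_l$ are the singular values of
\[D^{1/2}F=D^{1/2}M_r(I-R^+R)+D^{1/2}(M-M_r)(I-R^+R).\]
The first term has rank at most $r$. The second has Frobenius norm at most $1$, since each row of $M-M_r$ has length at most $\sigma_{r+1}=1$. The Eckart--Young theorem gives (b).
\end{proof}

The third lemma turns this spectral information into a choice of $W$. The passage by duality from an ellipsoid to weighted singular values, and their control by determinants at the price of a logarithm, follow an idea of Matou\v sek, Nikolov and Talwar~\cite{MNT20} from discrepancy theory.

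\begin{lemma}\label{lemEll}
With $\kappa$ as in~\eqref{kappa},
\[\inf_{W\in\cW}\ \max_i\,f_i^TW^{-1}f_i\le\frac{\kappa^2}t .\]
\end{lemma}

\begin{proof}
The function $\sum_i\mu_if_i^TW^{-1}f_i$ is continuous, convex in $W$ on the convex set $\cW$, and linear in $\mu$ on the compact simplex of probability vectors. Under these conditions the infimum over $W$ and the maximum over $\mu$ may be interchanged~\cite{Sio58}. It therefore suffices to fix $\mu$, take $S$ and $\tau_l$ as in Lemma~\ref{lemRow}, and show that
\[\theta=\inf_{W\in\cW}\trace(SW^{-1})\]
satisfies $\sqrt{t\theta}\le\kappa$.

Take any $a>0$ and $\beta_1,\dots,\beta_n\ge0$. Let $Q$ have the eigenvectors of $S$ and the eigenvalues $\beta_l$, and put $\alpha=a+(\trace Q)/d$. Then $(aI+Q)/\alpha\in\cW$, so $\theta\le\alpha\trace\bigl(S(aI+Q)^{-1}\bigr)$. The inequality of arithmetic and geometric means yields
\begin{equation}\label{test}
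2\sqrt\theta\le a+\sum_l\Bigl(\frac{\beta_l}d+\frac{\tau_l^2}{a+\beta_l}\Bigr).
\end{equation}
We treat the three terms of~\eqref{kappa} in turn.

\emph{First term.} The choice $W=I$ gives $\theta\le\zeta$ by Lemma~\ref{lemRow}(a).

\emph{Second term.} If $\zeta<t$, then $\sqrt\theta\le\sqrt\zeta\le\zeta\le1+\sqrt{(t-1)(\zeta-1)}$. Suppose $\zeta\ge t$, and put $T=\sum_{l>r}\tau_l^2$. In~\eqref{test} take $\beta_l=\sqrt d\,\tau_l$ for $l\le r$ and $\beta_l=0$ otherwise, and take the infimum over $a$. Since $r/d=t-1$, we get
\[\sqrt\theta\le\sqrt T+\frac1{\sqrt d}\sum_{l\le r}\tau_l\le\sqrt T+\sqrt{(t-1)(\zeta-T)}.\]
The last expression increases with $T$ on $[0,\zeta/t]$. By Lemma~\ref{lemRow}(b) we have $T\le1\le\zeta/t$, so we may replace $T$ by $1$.

\emph{Third term.} Put $\xi=\zeta/t$. If $\xi<2$, then $\sqrt{t\theta}\le\sqrt{t\zeta}<1.7\,t$. Suppose $\xi\ge2$. Put $b=\sqrt{d/t}$, and in~\eqref{test} take $a=\sqrt t$ and $\beta_l=a\max\{b\tau_l-1,0\}$. Since $a^2b^2=d$, this gives
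\begin{equation}\label{huber}
2\sqrt\theta\le\sqrt t\,\Bigl(1+\frac1d\sum_l\psi(b\tau_l)\Bigr),\qquad
\psi(u)=\begin{cases}u^2,&0\le u\le1,\\ 2u-1,&u\ge1.\end{cases}
\end{equation}
We claim that
\begin{equation}\label{major}
\psi(u)\le\ln(1+u^2)+\frac2\pi\int_0^1\ln(1+u^2v^2)\,\frac{\mathrm dv}{v^2}\qquad(u\ge0).
\end{equation}
Both sides vanish at $u=0$, so it is enough to compare derivatives. These are $2\min\{u,1\}$ on the left and
\[\frac{2u}{1+u^2}+\frac4\pi\arctan u\]
on the right. For $u\le1$ each of the two summands is at least $u$, the second by concavity. For $u=\tan\varphi\ge1$ the first summand is $\sin(\pi-2\varphi)\ge\frac2\pi(\pi-2\varphi)$, so the sum is at least $2$. This proves~\eqref{major}.

Let $L(v)=\ln\det(I+b^2v^2S)$ for $0\le v\le1$. Parts (a) and (c) of Lemma~\ref{lemRow} give, respectively,
\[L(v)\le b^2v^2\zeta=d\,\xi v^2\qquad\text{and}\qquad
L(v)\le b^2v^2+2\sqrt r\,bv\le d\,v\Bigl(\frac1t+2\sqrt{1-\frac1t}\,\Bigr)\le2d\,v.\]
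Summing~\eqref{major} over $u=b\tau_l$, we obtain
\[\frac1d\sum_l\psi(b\tau_l)\le\frac{L(1)}d+\frac2{\pi d}\int_0^1\frac{L(v)}{v^2}\,\mathrm dv
\le2+\frac2\pi\int_0^1\min\Bigl\{\xi,\frac2v\Bigr\}\,\mathrm dv=2+\frac4\pi\Bigl(1+\ln\frac\xi2\Bigr).\]
By~\eqref{huber},
\[\sqrt{t\theta}\le t\Bigl(\frac32+\frac2\pi(1-\ln2)+\frac2\pi\ln\xi\Bigr),\]
and $\frac32+\frac2\pi(1-\ln2)=1.695\ldots<1.7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $\delta>0$. By Lemma~\ref{lemEll} there is a $W\in\cW$ with $f_i^TW^{-1}f_i\le(\kappa+\delta)^2/t$ for all $i$. Choose $\cJ$ for this $W$ as in Lemma~\ref{lemCol}. By~\eqref{err}, the entry of $M-\widehat M$ in position $(i,j)$ is $f_i^Ty_j$.

If $j\in\cJ$, then $\|y_j\|_2\le1$ by~\eqref{yj}, and Lemma~\ref{lemRow}(a) gives $|f_i^Ty_j|\le\sqrt\zeta$. If $j\notin\cJ$, the Cauchy--Schwarz inequality gives
\[|f_i^Ty_j|^2\le(f_i^TW^{-1}f_i)(y_j^TWy_j)\le(\kappa+\delta)^2.\]
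There are only finitely many sets $\cJ$, so one of them serves for arbitrarily small $\delta$.
\end{proof}

With enough oversampling, the factor $\sqrt t$ of Theorem~\ref{thmHH} disappears completely.

\begin{corollary}\label{corRemove}
In the setting of Theorem~\ref{thmMain}, suppose that
\[\text{(a)}\quad t\le\frac{\sqrt\zeta}{2+\ln\zeta}\qquad\text{or}\qquad
\text{(b)}\quad \zeta>1\ \text{ and }\ q+1\ge\frac{3\sqrt\zeta+1}{\sqrt\zeta-1}\,r .\]
Then $\|M-\widehat M\|_C\le\sqrt\zeta\,\sigma_{r+1}=\sqrt{H(\sigma_1^2,\dots,\sigma_{r+1}^2)}$.
\end{corollary}

\begin{proof}
In case (a) the third term of~\eqref{kappa} is at most $t(2+\ln\zeta)\le\sqrt\zeta$. In case (b) put $\eta=(\sqrt\zeta-1)/(\sqrt\zeta+1)$. The hypothesis says that $t-1\le\eta/2$. Hence $t\le3/2$ and
\[\sqrt t\le1+\frac\eta4\le1+\frac{\sqrt\zeta-1}8,\qquad t(t-1)(\zeta-1)\le\frac34(\sqrt\zeta-1)^2.\]
Since $1/8+\sqrt3/2<1$, the second term of~\eqref{kappa} is at most $\sqrt\zeta$.
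\end{proof}

For algebraic decay $\sigma_k=k^{-s}$ with $s>0$, one has $\zeta\to2s+1$ as $r\to\infty$, and (b) holds with $q$ a constant multiple of $r$. For geometric decay $\sigma_k=\rho^k$ with $0<\rho<1$, one has $\zeta\ge(1-\rho^2)(r+1)$, and (a) holds with $q-r$ of order $\sqrt r\ln r$. The factor $\sqrt t$ saved in the latter case has order $r^{1/4}/\sqrt{\ln r}$. Table~\ref{tab} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\toprule
$d=q+1-r$ & $100$ & $300$ & $700$ & $9999$\\
\midrule
Theorem~\ref{thmOZ} with $p=r$, and Theorem~\ref{thmHH} & $1005$ & $586$ & $391$ & $141$\\
Theorem~\ref{thmMain} & $467$ & $182$ & $100$ & $100$\\
Lower bound of Corollary~\ref{corConst} & $100$ & $100$ & $100$ & $100$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Rounded factors of $\sigma_{r+1}$ for $r+1=10^4$, in the limit $\zeta\to r+1$ of fast decay.}
\end{table}

\section{The Worst Case}\label{secWorst}

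We now ask what the best selection of rows and columns can guarantee. Fix numbers $s_1\ge\dots\ge s_{r+1}>0$ and define
\[\cE=\sup_M\ \min_{|\cI|\le r,\ |\cJ|\le q}\|M-\widehat M\|_C,\]
where $M$ runs over the real matrices of all sizes with $\sigma_k(M)\le s_k$ for $k\le r+1$. Two quantities govern $\cE$, namely
\[h=\sqrt{H(s_1^2,\dots,s_{r+1}^2)},\qquad w=\min_{0\le j\le r}\frac{q+1}{q+1-j}\,s_{j+1}.\]

\begin{theorem}\label{thmWorst}
For all $1\le r\le q$ and $s_1\ge\dots\ge s_{r+1}>0$,
\[\max\Bigl\{\frac h2,\frac w\pi\Bigr\}\ \le\ \cE\ \le\ \max\Bigl\{h,\ \Bigl(6+\frac4\pi\ln^+\frac{h^2}{t\,s_{r+1}^2}\Bigr)w\Bigr\}.\]
The logarithm is at most $\ln d$. If $q=r$, then also $\cE\le\eu\,w$.
\end{theorem}

The lower bounds come from two kinds of examples. The first exploits a missing row, in the spirit of the lower bound for the Frobenius norm in~\cite{DRVW06}. The second exploits a missing row together with a missing column.

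\begin{lemma}\label{lemN}
Let $N$ consist of $r+1$ linearly independent columns, and let $M=N^+$. Every pseudo skeleton approximation of $M$ from at most $r$ rows has Chebyshev error at least $1/\max_i\|Ne_i\|_1$.
\end{lemma}

\begin{proof}
Take $i\notin\cI$. From $MN=I$ we get $M_{\cI,:}Ne_i=0$, and therefore
\[1=e_i^T(M-\widehat M)Ne_i\le\|M-\widehat M\|_C\,\|Ne_i\|_1.\qedhere\]
\end{proof}

\begin{lemma}\label{lemB}
Let $B\in\R^{q+1,q+1}$ have ones on the diagonal and the superdiagonal, and zeros elsewhere. Then
\[\sigma_{j+1}(B)\le\pi\,\frac{q+1-j}{q+1}\qquad(0\le j\le q),\]
and every pseudo skeleton approximation of $B$ from at most $q$ rows and at most $q$ columns has Chebyshev error at least $1$.
\end{lemma}

\begin{proof}
Form a graph on the rows and columns by joining row $i$ to column $j$ when $B_{ij}=1$. This graph is a path with $2q+2$ vertices. Its adjacency eigenvalues are $2\cos(k\pi/(2q+3))$ for $k=1,\dots,2q+2$, and the positive ones are the singular values of $B$. Hence
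\[\sigma_{j+1}(B)=2\sin\frac{(2q+1-2j)\pi}{2(2q+3)}\le\pi\,\frac{q+1-j}{q+1}.\]

The selected rows and columns split into maximal subpaths. After reordering, $A$ is block diagonal with one block for each subpath, and so is $A^+$. For an omitted row $i$ and an omitted column $j$, only subpaths adjacent to both contribute to $\widehat B_{ij}$. At least one row and one column are omitted, so we can choose $i$ and $j$ with no omitted vertex between them.

If they are neighbours, then $B_{ij}=1$ and $\widehat B_{ij}=0$. Otherwise the only contributing subpath is the one between them. Let $A_0$ be its block, and let $A_1$ be the submatrix of $B$ obtained by adjoining row $i$ and column $j$ to $A_0$. Both belong to paths with an even number of vertices, so both are square and, after reordering, triangular with unit diagonal. The Schur complement formula gives $|B_{ij}-\widehat B_{ij}|=|\det A_1/\det A_0|=1$.
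\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmWorst}]
By Lemma~\ref{lemB}, the matrix $(w/\pi)B$ satisfies the constraints on the singular values and shows that $\cE\ge w/\pi$.

For the bound $\cE\ge h/2$, scale so that $h=1$. Then $\sum_ks_k^{-2}=r+1$, so $\{1,\dots,r+1\}$ has disjoint, possibly empty, subsets of sizes $n_k=\lfloor s_k^{-2}\rfloor$, $k=1,\dots,r+1$. Let $X\in\R^{r+1,r+1}$ have their indicator vectors as rows, and put
\[N=\begin{bmatrix}I\\X\end{bmatrix}.\]
Since $XX^T=\diag(n_k)$, the matrix $N^+$ has the singular values $(1+n_k)^{-1/2}\le s_k$. Each column of $N$ has $1$-norm at most $2$, and Lemma~\ref{lemN} gives the error bound $1/2$ from below.

For the upper bound, let $M$ satisfy the constraints. If $\rank(M)\le r$, a nonsingular submatrix of order $\rank(M)$ reproduces $M$ exactly. So assume $\rank(M)\ge r+1$, and let $j$ attain the minimum defining $w$. If $q=r$, then~\eqref{best} gives an error of at most $\eu\,w$. For general $q$ there are two cases.

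If $r-j>d$, then $q+1-j<2(r+1-j)$. Now~\eqref{best} gives an error of at most $2\eu\,w<6w$.

If $r-j\le d$, then $q+1-j\le2d$, and so $t\,s_{r+1}\le2w$. Note that $\zeta\sigma_{r+1}^2\le h^2$. If $n<q$, take all columns. The error is then the matrix $F$, whose entries are at most $h$ in modulus by Lemma~\ref{lemRow}(a). Otherwise Theorem~\ref{thmMain} gives an error of at most $\max\{h,t\,g(\sigma_{r+1})\}$, where
\[g(\sigma)=\sigma\Bigl(1.7+\frac2\pi\ln^+\frac{h^2}{t\sigma^2}\Bigr).\]
The function $g$ is increasing because $1.7>4/\pi$. Hence
\[t\,g(\sigma_{r+1})\le t\,g(s_{r+1})\le\Bigl(3.4+\frac4\pi\ln^+\frac{h^2}{t\,s_{r+1}^2}\Bigr)w.\]
Finally, $h^2/(t\,s_{r+1}^2)\le(r+1)/t\le d$.
\end{proof}

If only $\sigma_{r+1}$ is prescribed, the optimal constant can be found exactly for most $q$.

\begin{corollary}\label{corConst}
Let $c(r,q)$ be the least constant such that every real matrix has a pseudo skeleton approximation from at most $r$ rows and $q$ columns with Chebyshev error at most $c(r,q)\,\sigma_{r+1}$. Then
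\[\max\Bigl\{\sqrt{r+1},\frac t\pi\Bigr\}\le c(r,q)\le\max\Bigl\{\sqrt{r+1},\ t\Bigl(1.7+\frac2\pi\ln\frac{r+1}t\Bigr)\Bigr\}.\]
In particular, $c(r,q)=\sqrt{r+1}$ if and only if $q\ge q_0(r)$, where, as $r\to\infty$,
\[\Bigl(\frac1\pi-o(1)\Bigr)\sqrt r\ \le\ q_0(r)-r\ \le\ \Bigl(\frac1\pi+o(1)\Bigr)\sqrt r\,\ln r .\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thmMain} and $\zeta\le r+1$, with the cases $\rank(M)\le r$ and $n<q$ handled as in the previous proof. Lemma~\ref{lemB} gives $c(r,q)\ge t/\pi$. For the other lower bound, let $u\in\R^{r+1}$ have all entries equal to $(r+1)^{-1/2}$, let $\delta>0$, and put
\[N=\begin{bmatrix}\delta I\\u^T\end{bmatrix}.\]
Then $\sigma_{r+1}(N^+)=1/\|N\|_2\le1$. Lemma~\ref{lemN} gives an error of at least $1/(\delta+(r+1)^{-1/2})$, which tends to $\sqrt{r+1}$ as $\delta\to0$.

The constant $c(r,q)$ is nonincreasing in $q$. Let $q_0(r)$ be the infimum of the values $q$ for which it equals $\sqrt{r+1}$. Equality requires $1+r/d\le\pi\sqrt{r+1}$, which gives the lower estimate for $q_0$. If $d=\lceil\gamma\sqrt r\ln r\rceil$ for a fixed $\gamma>1/\pi$, the second term of the upper bound is $(1+o(1))\sqrt r/(\pi\gamma)$. For large $r$ this is less than $\sqrt{r+1}$, which gives the upper estimate.
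\end{proof}

It remains to show that the maximal volume submatrix does not achieve these bounds.

\begin{theorem}\label{thmSharp}
Suppose that $t$ is an integer. There are matrices $M_\delta\in\R^{r+1,q+1}$ with $\sigma_{r+1}=1$ such that, as $\delta\to0$, every maximal volume approximation of $M_\delta$ of size $r\times q$ has Chebyshev error at least $(1-o(1))\sqrt{t(r+1)}$.
\end{theorem}

\begin{proof}
Split $\{1,\dots,q+1\}$ into $d$ blocks of size $t\ge2$, with normalised indicator vectors $g_1,\dots,g_d$. Let $u$ be as in the previous proof. Let $X\in\R^{q+1,r+1}$ satisfy $Xu=0$ and map $u^\perp$ isometrically onto $\{g_1,\dots,g_d\}^\perp$. This is possible because both spaces have dimension $r$. For $0<\delta<1$ put
\[N=g_1u^T+\delta X,\qquad M=M_\delta=N^+ .\]
Then $\sigma_{r+1}(M)=1$, $MN=I$, and the kernel of $M$ is spanned by $g_2,\dots,g_d$. All diagonal entries of $(MM^T)^{-1}=N^TN$ are equal to $\nu=(1+r\delta^2)/(r+1)$.

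Delete row $i$ of $M$ to obtain $R$, and then column $j$ of $R$ to obtain $A$. By Cramer's rule, $\vol(R)^2=\nu\vol(M)^2$. The kernel of $R$ has the orthonormal basis $Ne_i/\sqrt\nu,g_2,\dots,g_d$. Let $P$ be the orthogonal projector onto it. By~\eqref{delete},
\[\frac{\vol(A)^2}{\vol(M)^2}=\nu P_{jj}=
\begin{cases}\bigl((t(r+1))^{-1/2}+\delta X_{ji}\bigr)^2,& j\text{ in the first block},\\[2pt]
(t(r+1))^{-1}+O(\delta^2),&\text{otherwise}.\end{cases}\]
The rows of $X$ in the first block are not all zero, since $t\ge2$, and they sum to zero. So they contain a positive entry. For small $\delta$, the volume can therefore be maximal only when $j$ lies in the first block. In that case~\eqref{yj} gives $y_j=Ne_i/N_{ji}$, and the $j$-th column of the error is $My_j=e_i/N_{ji}$. As $\delta\to0$, $1/N_{ji}\to\sqrt{t(r+1)}$.
\end{proof}

This settles the question of~\cite{Ull26} when $p=r$ and $t$ is an integer. The factor in Theorem~\ref{thmOZ} is then sharp for the submatrix selected there, although by Corollary~\ref{corConst} another submatrix of the same size can have a much better guarantee.

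\section{Concluding Remarks}

The volume of a rectangular submatrix controls the Euclidean length of the vectors $y_j$, but not their directions. When the rows have maximal volume, only a few directions can produce a large error, and the exponential weight of Lemma~\ref{lemCol} uses the additional columns to control those directions. This is why about $\sqrt r$ additional columns, up to a logarithm, give the same worst case constant as all the columns of the matrix.

Theorem~\ref{thmWorst} is sharp up to a constant factor when $q-r$ is bounded, when $h^2/s_{r+1}^2=O(t)$ (in particular for algebraic decay with a fixed exponent), and when the term $h$ dominates the upper bound. In the remaining range we do not know whether the logarithm is needed. Correspondingly, the order of $q_0(r)-r$ is located only between $\sqrt r$ and $\sqrt r\ln r$.

We have not addressed the cost of the selection. Lemma~\ref{lemCol} uses only that $\Phi$ cannot be increased by exchanging a single column, but the rows are a global maximiser of the volume, and $W$ depends on the whole matrix. Once the indices are known, the approximation is computed from the selected rows and columns alone.

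\begin{thebibliography}{99}

\bibitem{ALS24} K.~Allen, M.-J.~Lai and Z.~Shen. Maximal volume matrix cross approximation for image compression and least squares solution. arXiv:2309.17403.

\bibitem{dHH23} F.~de~Hoog and M.~Hegland. A note on error bounds for pseudo skeleton approximations of matrices. \emph{Linear Algebra Appl.} 669 (2023), 102--117. arXiv:2107.01819.

\bibitem{dHH25} F.~de~Hoog and M.~Hegland. Determinant-based error bounds for CUR matrix approximation: oversampling and volume sampling. arXiv:2512.15102, 2025.

\bibitem{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2 (2006), 225--247.

\bibitem{Gil26} M.~A.~Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863, 2026.

\bibitem{GorT01} S.~A.~Goreinov and E.~E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280 (2001), 47--51.

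\bibitem{GTZ97} S.~A.~Goreinov, E.~E.~Tyrtyshnikov and N.~L.~Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261 (1997), 1--21.

\bibitem{MNT20} J.~Matou\v sek, A.~Nikolov and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.} 2020, no.~3, 751--780.

\bibitem{MikO18} A.~Mikhalev and I.~V.~Oseledets. Rectangular maximum-volume submatrices and their applications. \emph{Linear Algebra Appl.} 538 (2018), 187--211.

\bibitem{OsiZ18} A.~I.~Osinsky and N.~L.~Zamarashkin. Pseudo-skeleton approximations with better accuracy estimates. \emph{Linear Algebra Appl.} 537 (2018), 221--249.

\bibitem{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958), 171--176.

\bibitem{Ull26} M.~Ullrich. Skeleton approximation in the Chebyshev norm and Hilbert numbers. arXiv:2612.08098, 2026.

\end{thebibliography}

\end{document}
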